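# CONSTRAINT CURVATURE AND RANDOMIZED METHODS: THE EVALUATION EXPONENT OF CONVEX QUADRATICALLY CONSTRAINED PROGRAMMING IS 1/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst-case number of evaluations needed by a randomized method is studied for convex programs with a quadratic objective and $m$ quadratic constraints, normalized on the unit ball. An evaluation returns all function values, all gradients and one full Hessian of the Lagrangian, with multipliers chosen by the method. For accuracy $\varepsilon\le 1/m$, every method needs $m^{1/4-o(1)}$ evaluations. A randomized method using $O(m^{1/4}\operatorname{polylog}(m/\varepsilon))$ evaluations in any dimension is also presented. Only evaluations are counted, and computation between them is free.

**Key Words:** Sequential quadratic programming, constraint curvature, merit functions, Maratos Effect, oracle complexity, randomized methods

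## 1. Introduction

Sequential quadratic programming (SQP) methods learn about a problem through function values, gradients and, at best, the Hessian of the Lagrangian. The same is true of general-purpose interior point and multiplier methods. If the objective is convex quadratic and the constraints are linear, one such evaluation determines the solution. If the constraints are also quadratic, it does not, because the Hessian shows only one combination of their curvatures.

The best known consequence of constraint curvature is the Maratos Effect [14], in which a globally convergent line search such as Han's [10] rejects good steps near a solution. Chamberlain et al. [5] and Mayne & Polak [15] gave remedies. Papadakis & Papalambros [19] proposed a merit function with essentially quadratic penalty terms, intended to limit the influence of constraint curvature. They tested it on problems with one quadratic constraint and left larger problems open. We ask how far this influence can be limited by any method when there are $m$ constraints.

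Interior point methods need $O(\sqrt m\log(m/\varepsilon))$ evaluations on convex problems of this kind (Nesterov & Nemirovskii [17]). For flow and regression problems, width reduction gives iteration bounds with the factor $m^{1/3}$; see Christiano et al. [6], Ene & Vladu [9] and Adil et al. [1]. The lower bounds known to us concern other settings. Arjevani et al. [2] and Li et al. [13] treat higher-order methods on general smooth functions, while Carmon et al. [4] allow only one component function per query. Such proofs, in the tradition of Nemirovski & Yudin [16], hide a chain of directions that is discovered one link at a time. For quadratic constraints this is harder to arrange, since a single Hessian contains contributions from every link.

In the present article we show that the optimal exponent of $m$ for randomized methods is $1/4$. In the next section we state the results. We then construct a family of hard problems and analyze what a method can learn about them. Finally, we describe a method attaining the exponent.

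## 2. Motivation

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\ i=1,\dots,m,\quad \|x\|\le1, \tag{2.1}$$

where $f,g_1,\dots,g_m$ are convex quadratic functions bounded by 1 in absolute value on the unit ball. We assume feasibility and denote the optimal value by $f^*$. An *$\varepsilon$-solution* is a point of the ball with $f(x)\le f^*+\varepsilon$ and all $g_i(x)\le\varepsilon$.

An *evaluation* at an arbitrary pair $(x,\lambda)$ returns, exactly,

$$f(x),\quad \nabla f(x),\quad g_i(x),\ \nabla g_i(x)\ (i=1,\dots,m),\quad \nabla^2f+\sum_i\lambda_i\nabla^2g_i .$$

A *method* chooses its queries and its output as measurable functions of earlier answers and a random seed. This covers SQP with any merit function, correction step or Hessian approximation built from these data.

**Theorem 2.1.** Fix $\eta\in(0,1)$. For every large $T$ there is a distribution on problems (2.1), with at most $T^{4+\eta}$ constraints and $T^{O_\eta(1)}$ variables, on which any method using $T$ evaluations finds a $T^{-3-\eta}$-solution with probability $o(1)$. The bound is uniform over methods.

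**Theorem 2.2.** There are an absolute constant $C$ and a randomized method that, for every problem (2.1) and $\varepsilon\in(0,1/2)$, finds an $\varepsilon$-solution with probability at least $0.9$ using $O(m^{1/4}\log^C(m/\varepsilon))$ evaluations.

Thus, for $m^{-O(1)}\le\varepsilon\le1/m$, the randomized complexity is $m^{1/4\pm o(1)}$.

The exponent has a simple explanation. For a quadratic function $g$,

$$g(x+\theta d)=(1-\theta)g(x)+\theta(1-\theta)\big[g(x)+\nabla g(x)^\top d\big]+\theta^2g(x+d). \tag{2.2}$$

A step that satisfies the linearized constraint can therefore be repaired by a stepsize of order $1/N$, provided its violation is at most $N^2$ times the slack. We shall arrange that, after about $K$ preliminary Hessian evaluations, the relative violations of successive steps add up to $O(m/K)$. Then $N$ steps suffice when $N^3K\approx m$, and $N+K$ is smallest at order $m^{1/4}$.

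## 3. A Family of Hard Problems

Fix $\eta$ and let $T\to\infty$. Define

$$\gamma=T^{-\eta/6},\quad \kappa=\lceil12/\eta\rceil,\quad \ell=3\lceil\ln^2T\rceil+8,\quad D=4T\ell,\quad \alpha=\frac1{\ell D^2},\quad\tau=\alpha\gamma^4,$$

$$K=\lceil T\gamma^{-5}\rceil,\quad m_0=K/\alpha,\quad R=m_0T^{\nu},\quad d=R^2/m_0,\quad n=d/\alpha=R^2/K .$$

Note that $\gamma^\kappa\le\sqrt\alpha$. Constants in Sections 3 and 4 may depend on $\eta$. We write $\mathrm{poly}(T)$ for a power of $T$ whose exponent does not depend on $\nu$. The integer $\nu$ is chosen last, so that $\mathrm{poly}(T)/R$ and $\mathrm{poly}(T)\sqrt{R/n}$ tend to zero wherever they occur.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *Gaussian* matrix or vector has independent $N(0,1/n)$ entries. We use the standard norm bounds, net arguments and concentration inequalities for such matrices [22]. All random choices below are independent.

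The variable consists of $D+1$ *layers* $x_0,\dots,x_D\in\mathbb R^n$. Consecutive layers are joined by a *link*, and the links form $4T$ consecutive *stages* of $\ell$ links each. For $s=0,\dots,4T$ and $r,c\in\{1,\dots,R\}$, draw a Gaussian *interface vector* $u^s_{r,c}\in\mathbb R^n$.

Number the layers of stage $s$ locally by $j=0,\dots,\ell$. The stage has $R$ *bundles*. Bundle $r$ consists of $n\times R$ matrices $V_0,\dots,V_\ell$. The interior ones are Gaussian, and

$$V_0=[u^{s-1}_{r,1},\dots,u^{s-1}_{r,R}],\qquad V_\ell=[u^s_{1,r},\dots,u^s_{R,r}]\,\Pi_r ,$$

where $\Pi_r$ is a uniformly random signed permutation matrix.

Following a column through the stage gives a bijection $(r,c)\mapsto(\pi_r(c),r)$ of the interface labels, where $\pi_r$ is the permutation underlying $\Pi_r$. Let $u^*$ be the final interface vector reached from $u^0_{1,1}$.

Each link has $m_0$ constraints, acting on its two layers. Each constraint *owns* $R/m_0$ bundles, according to a fixed partition. In link $j$, associate with a bundle the $2n\times R$ matrix $V=\binom{V_{j-1}}{-V_j}$, and put

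$$H_i=\sum_{\text{bundles owned by }i}VV^\top+\sum_{k=1}^{\kappa+1}N_{i,k}(C), \tag{3.1}$$

$$N_{i,k}(C)=(B_{i,k}+\gamma C_{i,k})(B_{i,k}+\gamma C_{i,k})^\top\quad(k\le\kappa),$$

$$N_{i,\kappa+1}(C)=\alpha\big(6I+C_{i,\kappa+1}+C_{i,\kappa+1}^\top\big).$$

The matrices $B_{i,k},C_{i,k}$ are Gaussian of size $2n\times d$, except that $C_{i,\kappa+1}$ is $2n\times2n$. We call $k$ the *level* of the noise term $N_{i,k}$.

Extend $H_i$ by zero to the whole space, and set $H_i'=H_i+(\alpha/D)(3I+W_i)$. Here $W_i$ is drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/((D+1)n)$. With $\beta=(3\kappa+60)\alpha$ and a large constant $c_0$, the problem is given by

$$f(x)=-\frac{u^0_{1,1}\cdot x_0}{4\sqrt D},\qquad g_i(x)=\frac{x^\top H_i'x-\beta}{c_0D},\qquad\|x\|\le2\sqrt D. \tag{3.2}$$

It has $Dm_0\le T^{4+\eta}$ constraints.

**Lemma 3.1.** With probability $1-o(1)$, problem (3.2) has the form (2.1) after rescaling $x$, and every $T^{-3-\eta}$-solution satisfies

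$$|u^*\cdot x_D|\ge1/2. \tag{3.3}$$

Moreover, for every $x$ in the ball, only $O(KD)$ final interface vectors $u$ satisfy $|u\cdot x_D|\ge1/2$.

*Proof:* With probability $1-o(1)$ we have $\|C_{i,\kappa+1}\|\le3$, $\|W_i\|\le3$ and $\|H_i'\|=O(1)$ for all $i$. Then all the added terms are positive semidefinite and the normalization holds.

Let $\bar x$ consist of the columns on the path from $u^0_{1,1}$ to $u^*$, with consistent signs. Each layer of $\bar x$ has squared norm $1+O(n^{-1/3})$, so the path column contributes $o(\alpha)$ to $\bar x^\top H_i\bar x$. Given the permutations, all other columns are independent of $\bar x$. The first sum in Eq. (3.1), and each of the first $\kappa$ noise terms, therefore contributes at most $3d/n=3\alpha$. The two remaining terms of $H_i'$ contribute at most $25\alpha$ each. Hence $\bar x$ is feasible.

A $T^{-3-\eta}$-solution thus has $u^0_{1,1}\cdot x_0\ge1-o(1)$ and $x^\top H_i'x\le2\beta$. Consecutive path columns $v_{j-1},v_j$ then satisfy

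$$|v_{j-1}\cdot x_{j-1}-v_j\cdot x_j|\le\sqrt{2\beta}.$$

Since $D\sqrt\beta\to0$, Eq. (3.3) follows. The last assertion holds because the $n\times Kn$ matrix of final interface vectors has squared norm $O(K)$. ●

The distribution in Theorem 2.1 is (3.2) conditioned on this event. It suffices to analyze the unconditioned distribution.

A *grid method* knows all interface vectors. It asks $T$ queries $(x,\lambda)$ with $\|x\|,\|\lambda\|\le2$ and coordinates in $n^{-c}\mathbb Z$, where $c$ is a large absolute constant. It receives every $H_ix$ and, separately for each link, the sum $\sum_i\lambda_iH_i$.

**Lemma 3.2.** If a method achieves Eq. (3.3) with probability $P$ using $T$ evaluations, some deterministic grid method achieves it with probability at least $P-o(1)$.

*Proof:* The answers are equivalent to $H_i'x$ and $\sum\lambda_iH_i'$, which are linear in the query. We may therefore assume that the queried points are orthonormal, and likewise the multiplier vectors.

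The first $k$ answers are then equivalent to an orthogonal projection $\mathcal P_kH'$ of the tuple $H'=(H_i')$. If $P$ projects onto the orthogonal complement of the first $k$ points, then

$$(\mathcal P_kH)_i=H_i-PH_iP+\sum_{k'\le k}\lambda^{k'}_i\,P\Big(\sum_{i'}\lambda^{k'}_{i'}H_{i'}\Big)P .$$

Given $H$ and the past, $(\mathcal P_k-\mathcal P_{k-1})H'$ is isotropic normal on its range, with variance at least $n^{-O(1)}$. When all $\|H_i\|=O(1)$, the displayed formula recovers its mean from rounded queries with error $n^{O(1)-c}$. A grid method can thus sample the successive answers with total variation error $o(1)$. Finally, fix its best seed. ●

## 4. Lower Bound Analysis

We show first that a grid method learns little about most permutations $\Pi_r$. Fix a stage, a bundle, and a sequence $\mathbf q$ of $T$ grid queries. The idea is to absorb the bundle into the noise by a change of variables that preserves every answer.

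Consider one link. Let $o$ be the owner of the bundle, and let $\lambda(i)\in\mathbb R^T$ list the multipliers assigned to constraint $i$. By Cohen et al. [7, Theorem 2], there are weights $w_i\in[0,1]$, all but at most $T/\tau$ equal to 1, such that the matrix with rows $\sqrt{w_i}\lambda(i)$ has all leverage scores at most $\tau$. Equivalently, for some $t\le T$ and a linear map $\Psi$,

$$\sqrt{w_i}\lambda(i)=\Psi p_i,\qquad p_i\in\mathbb R^t,\qquad\sum_ip_ip_i^\top=I,\qquad\|p_i\|^2\le\tau .$$

For a family of matrices $X_i$, write $\langle X\rangle=[p_1\otimes X_1,\dots,p_{m_0}\otimes X_{m_0}]$. Then

$$\|\langle X\rangle\|\le\sqrt\tau\,\|[X_1,\dots,X_{m_0}]\|. \tag{4.1}$$

We claim that, for $k\le\kappa$ and except with probability $e^{-n}$,

$$\tfrac14\alpha I\preceq\langle B_k\rangle\langle B_k\rangle^\top\preceq4\alpha I,\quad\text{and likewise for }C_k. \tag{4.2}$$

The matrix Chernoff inequality [21] concerns independent positive semidefinite matrices of order $n'$ and norm at most $L$, whose sum has mean $\mu I$. It places the eigenvalues of the sum in $(1\pm\delta)\mu$, except with probability $2n'e^{-\delta^2\mu/3L}$. We apply it to the columns of $\langle B_k\rangle$, after conditioning the columns of the $B_{i,k}$ to have squared norm at most 3. Here $L=3\tau$ and $\mu\sim\alpha$. The extreme singular values therefore have medians $(1+o(1))\sqrt\alpha$. By Eq. (4.1) they are $\sqrt\tau$-Lipschitz in the entries, and Gaussian concentration proves the claim.

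In particular, $\langle B_k\rangle$ has full row rank almost surely. Set $J_k=\langle B_k\rangle^+/(2\gamma)$ for $k\le\kappa$, and $J_{\kappa+1}=\langle I\rangle^\top/(2\alpha)$. For any $2n\times R$ matrix $V$, define successively

$$S_1=p_o\otimes VV^\top,\qquad \Delta_k=J_kS_k,\qquad\omega_{i,k}=C_{i,k}+\sqrt{w_i}\,\Delta_{i,k}^\top,$$

$$S_{k+1}=-2\gamma^2\langle\omega_k\rangle\Delta_k+\gamma^2\sum_i\sqrt{w_i}\,p_i\otimes\Delta_{i,k}^\top\Delta_{i,k}\quad(k\le\kappa). \tag{4.3}$$

Here $\Delta_{i,k}$ and $J_{i,k}$ denote block rows. Each $S_k$ has $t$ *components* of size $2n\times2n$.

To preserve the gradients as well, we define subspaces $Z_{\kappa+1}\subset\dots\subset Z_0$ of $\mathbb R^{2n}$. The first is spanned by the queried points restricted to the link. The space $Z_{k-1}$ is spanned by $Z_k$ and by the $t$ components of all vectors

$$J_{i,k}^\top B_{i,k}^\top z,\qquad J_{i,k}^\top C_{i,k}^\top z\qquad(z\in Z_k),$$

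with the convention $B_{i,\kappa+1}=I$. Thus $\dim Z_0\le\mathrm{poly}(T)$, and these spaces do not depend on any bundle. We call the vectors $C_{i,k}^\top z$, $z\in Z_k$, the *pinned rows*.

**Lemma 4.1.** Suppose $w_o=1$ and the columns of $V$ are orthogonal to $Z_0$. Then:

(a) $\sum_{i,k}\lambda(i)\otimes[N_{i,k}(\omega)-N_{i,k}(C)]=\lambda(o)\otimes VV^\top$.

(b) The matrices $\omega$ and $C$ have the same pinned rows, and $N_{i,k}(\omega)x=N_{i,k}(C)x$ for all queried $x$.

(c) Given $B$ and the pinned rows, and for fixed $V$, the law of $\omega$ has density $e^{F(V)}$ with respect to the law of $C$, where

$$F(V)=n\sum_{i,k}\Big[\sqrt{w_i}\operatorname{tr}(\omega_{i,k}\Delta_{i,k})-\tfrac12w_i\|\Delta_{i,k}\|_F^2\Big]. \tag{4.4}$$

*Proof:* Write $\operatorname{sym}X=(X+X^\top)/2$. For $k\le\kappa$, omitting subscripts,

$$N(\omega)-N(C)=\sqrt w\,\operatorname{sym}\big[2\gamma B\Delta+2\gamma^2\omega\Delta-\gamma^2\sqrt w\,\Delta^\top\Delta\big].$$

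At the last level the difference is $2\alpha\sqrt w\operatorname{sym}\Delta$. In the coordinates $p_i$, level $k$ therefore contributes the componentwise symmetric part of $S_k-S_{k+1}$, with $S_{\kappa+2}=0$. The sum telescopes, giving (a).

Every $\Delta_{i,k}$ ends with the factor $V^\top$, so it annihilates $Z_0$. Suppose the components of $S_k$ have columns orthogonal to $Z_{k-1}$, as is true for $k=1$. By the definition of $Z_{k-1}$,

$$z^\top B_{i,k}\Delta_{i,k}=z^\top C_{i,k}\Delta_{i,k}=0\qquad(z\in Z_k).$$

Hence the components of $S_{k+1}$ have columns orthogonal to $Z_k$. These identities hold at every level by induction, and give (b).

The space $Z_k$ depends only on $B$ and on pinned rows of higher levels. Revealing the pinned rows from the highest level down thus leaves independent Gaussian components in the spaces $Z_k^\perp$. The shift at level $k$ lies in these components and depends only on lower levels. The change of variables is triangular with Jacobian 1, and the ratio of Gaussian densities gives (c). ●

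From now on, $F$ is regarded as a polynomial in $V$ with $\omega$ fixed. To expand it, let $a$ denote either $(o,0)$ or a pair $(i,k')$ with $1\le k'\le\kappa$. For $a=(i,k')$ and $k>k'$, put

$$M_{k,a}=J_k\big(-2\gamma^2\langle\omega_{k-1}\rangle J_{k-1}\big)\cdots\big(-2\gamma^2\langle\omega_{k'+1}\rangle J_{k'+1}\big)(p_i\otimes I).$$

Denote its block rows by $M_{ba}$, where $b$ runs over the pairs of level $k$, written $b\in k$. Put $\Gamma_{k,a}=\sum_{b\in k}\sqrt{w_b}\,\omega_bM_{ba}$. By Eq. (4.3), $\Delta_b=U_bV^\top$, where

$$U_b=\sum_aM_{ba}VE_a,\qquad E_{(o,0)}=I,\qquad E_b=\gamma^2\sqrt{w_b}\,U_b^\top U_b , \tag{4.5}$$

and $a$ runs over levels below that of $b$. Consequently

$$F(V)/n=\sum_{k,a}\operatorname{tr}(V^\top\Gamma_{k,a}VE_a)-\tfrac12\sum_bw_b\operatorname{tr}(U_b^\top U_bV^\top V). \tag{4.6}$$

We now return to the whole stage. For layer $j$, choose an $n\times q$ matrix $P_j$ with orthonormal columns, where $q=\mathrm{poly}(T)$. Its range is to contain the projections onto that layer of the spaces $Z_0$ of the adjacent links of the stage. The choice is made by a fixed rule from those spaces. Write

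$$h_j=\sqrt n\,V_j^\top P_j,\qquad V_j=V_j^\perp+P_jh_j^\top/\sqrt n,\qquad h=[h_0,\dots,h_\ell]. \tag{4.7}$$

Given $B$ and $C$, the matrix $h$ is $R\times Q$ with independent $N(0,1)$ entries, where $Q=(\ell+1)q$. In link $j$ we apply Eq. (4.3) to $V^\perp=\binom{V_{j-1}^\perp}{-V_j^\perp}$. This defines $\omega$ and a function $F_j(V_{j-1}^\perp,V_j^\perp)$.

Put $\rho_k=\gamma^k$ for $0\le k\le\kappa$ and $\rho_{\kappa+1}=\gamma$. Let $\rho_a$ be the value at the level of $a$, and let $c_1$ be a large constant. The bundle is *regular* for $\mathbf q$ if the following conditions hold.

(R1) In every link, $w_o=1$.

(R2) In every link, $\|M_{k,a}\|$ and $\|\Gamma_{k,a}\|$ are at most $c_1\rho_k/\rho_a$.

(R3) Each $V_j^\perp$ belongs to the set $\mathcal K_j$ of $n\times R$ matrices $X$ satisfying

$$\|X\|\le2,\qquad\sum_{b\in k}\|M_{ba}X\|^2\le(c_1\rho_k/\rho_a)^2$$

for all $k,a$ in the adjacent links. Here $X$ is extended by zero to the other layer of the link.

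(R4) $\|h^\top h/R-I\|_F\le\gamma$.

For fixed $\omega$, the set $\mathcal K_j$ is convex and invariant under right multiplication by orthogonal matrices.

**Lemma 4.2.** With probability at least $1-\gamma$, simultaneously for all $\mathbf q$, at most $(\ell+1)\gamma R$ bundles of the stage are not regular.

*Proof:* Since $T/\tau\le\gamma m_0$, condition (R1) excludes at most $\ell\gamma R$ bundles.

For fixed $\mathbf q$, Bernstein's inequality and a net of the Frobenius sphere show that (R4) fails with probability at most $e^{O(Q^2)-\Omega(\gamma^2R)}=e^{-\Omega(\gamma^2R)}$. Given $B$ and $C$, these events are independent across bundles. Hence $\gamma R$ failures have probability at most

$$2^Re^{-\Omega(\gamma^3R^2)}\le e^{-\Omega(\gamma^{-2}Tn)}.$$

There are only $e^{O(T\ell n\log n)}$ restrictions of $\mathbf q$ to the stage, so a union bound applies.

It remains to deduce (R2) and (R3) from (R4). We first verify their bounds with the full matrix $V$ in place of $V^\perp$. All quantities then depend on $\mathbf q$ only through the multipliers of one link, for which there are $e^{O(Tm_0\log n)}$ choices. Failure probabilities $\mathrm{poly}(T)e^{-R}$ may therefore be summed over these choices and over all links and bundles.

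By Eq. (4.2), $\|J_k\|\le1/(\gamma\sqrt\alpha)$ for $k\le\kappa$. Also $\|S_1\|\le8\sqrt\alpha\gamma^2$. Induction using Eqs. (4.1) and (4.3) gives

$$\|\Delta_k\|\le1,\qquad\|\langle\omega_k\rangle\|\le3\sqrt\alpha,\qquad\|S_{k+1}\|\le7\gamma\|S_k\| .$$

Each middle factor of $M_{k,a}$ thus has norm at most $6\gamma$, and $\|M_{k,a}\|=O(\rho_k/\rho_a)$. At the last level, this bound and $\|\Delta_{\kappa+1}\|\le1$ follow from $\gamma^\kappa\le\sqrt\alpha$.

Next,

$$\Gamma_{k,a}=\sum_{b\in k}\sqrt{w_b}\,C_bM_{ba}+\sum_{b\in k}w_b\Delta_b^\top M_{ba}.$$

The matrix $M_{k,a}$ is independent of the level $k$ matrices $C_b$. The first sum is therefore conditionally a square matrix with independent normal rows of covariance at most $\|M_{k,a}\|^2I/n$. Its norm is $O(\|M_{k,a}\|)$, except with probability $e^{-n}$. The second sum has norm at most $\|M_{k,a}\|$. This gives the bounds in (R2).

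Since $\kappa$ is constant, $M_{ba}$ is a sum of $\mathrm{poly}(T)$ products of bounded length. Their factors are $VV^\top$ and matrices independent of $V$, of norm $\mathrm{poly}(T)$. Thus $V_j^\top M_{ba}^\top M_{ba}V_j$ is a similar sum of products of matrices $V_{j'}^\top WV_{j''}$, with $W$ independent of the bundle.

By the Hanson–Wright inequality and a net in $\mathbb R^R$, each $V_{j'}^\top WV_{j''}$ is within $O(\|W\|\sqrt{R/n})$ of a multiple of $I$, except with probability $e^{-R}$. So $V_j^\top M_{ba}^\top M_{ba}V_j$ is also nearly a multiple of $I$, and

$$\sum_{b\in k}\|M_{ba}V_j\|^2\le\frac{\|M_{k,a}V_j\|_F^2}R+\mathrm{poly}(T)\sqrt{R/n}=O(\rho_k^2/\rho_a^2).$$

Finally, (R4) gives $\|V_j-V_j^\perp\|\le2\sqrt{R/n}$. By the same polynomial expansion, replacing $V$ by $V^\perp$ changes every quantity in (R2) and (R3) by at most $\mathrm{poly}(T)\sqrt{R/n}$. This is negligible. ●

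**Lemma 4.3.** Under (R2), the Hessian of $F_j$ on $\mathcal K_{j-1}\times\mathcal K_j$ has norm at most $n/8$ in the Frobenius metric.

*Proof:* Differentiate along a line whose direction has unit Frobenius norm. For a matrix function $X$ on this line, put

$$|X|=\|X\|+\|X'\|_F+\tfrac12\|X''\|_* .$$

The product rule gives $|XY|\le|X||Y|$. We have $|V|=O(1)$, and

$$\sum_{b\in k}|M_{ba}V|^2\le2\sum_{b\in k}\|M_{ba}V\|^2+2\|M_{k,a}\|^2=O(\rho_k^2/\rho_a^2).$$

Eq. (4.5) now yields

$$\Big(\sum_{b\in k}|U_b|^2\Big)^{1/2}\le O(1)\sum_a\frac{\rho_k}{\rho_a}|E_a|,\qquad|E_b|\le|U_b|^2 .$$

By induction on $k$, both $\sum_{b\in k}|U_b|^2$ and $\sum_{b\in k}|E_b|$ are $O(\rho_k^2)$. A trace is bounded by the nuclear norm, so Eq. (4.6) gives $F_j''=O(\gamma n)$. ●

We next specify data that determine all answers. Divide the layers of the stage into three consecutive blocks I, II, III, each of $\lceil\ln^2T\rceil+3$ layers. Split $h=[h_{\rm I},h_{\rm II},h_{\rm III}]$ accordingly, and write $\Pi=\Pi_r$. Let $\mathcal D$ consist of:

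- the interface vectors, and all data of other bundles and other stages;
- the matrices $B$ and $\omega$ of this stage;
- $O_j=V_j^\perp[h_{j-1},h_j,h_{j+1}]$ for $0<j<\ell$;
- $h_{\rm I}$, $\Pi h_{\rm III}$, and the Gram matrices of $[h_{\rm I},h_{\rm II}]$ and $[h_{\rm II},h_{\rm III}]$.

By Eq. (4.7), $VV^\top-V^\perp V^{\perp\top}$ is assembled from the $P_j$, $V_j^\perp h_{j'}$ and $h_j^\top h_{j'}$ with $|j-j'|\le1$. All of these are determined by $\mathcal D$. At the end layers, this uses the known matrices $V_0$ and $V_\ell\Pi^\top$. The remaining term $V^\perp V^{\perp\top}$ annihilates the queried points and is absorbed in $\omega$ by Lemma 4.1. Therefore, under (R1), *the answers to $\mathbf q$ are functions of $\mathcal D$.*

Condition on the first item of $\mathcal D$, on $B$ and on the pinned rows. Under the *reference law*, the bundle has its original distribution, while $\omega$ is independent of it and distributed as $C$. By Lemma 4.1(c), the true law has density $\exp\sum_jF_j$ with respect to the reference law.

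Under the reference law, given $\Pi,h,O,\omega$, the matrices $V_j^\perp$ are independent. Their laws $\mu_j$ have density proportional to $e^{-n\|X\|_F^2/2}$ on affine subspaces, except that $\mu_0$ and $\mu_\ell$ are point masses. Define

$$Y[j,j']=\int\exp\Big(\sum_{j<l\le j'}F_l\Big)\prod_{j\le l\le j'}\mathbf 1_{\mathcal K_l}\,d\mu_l .$$

The next lemma is a decay of correlations estimate, of the kind known for convex spin systems [11].

**Lemma 4.4.** Under (R2), $Y[0,\ell]$ is within a constant factor of a function of $\mathcal D$.

*Proof:* For orthogonal $\Theta$, the substitution $V_j\to V_j\Theta$, $h_j\to\Theta^\top h_j$ preserves $O_j$, $F_j$ and $\mathcal K_j$. Hence an integral $Y[j,j']$ over interior layers depends on $(\Pi,h)$ only through the Gram matrix of $[h_{j-1},\dots,h_{j'+1}]$. Likewise, $Y[0,j']$ depends only on $h_0,\dots,h_{j'+1}$, and $Y[j,\ell]$ only on $\Pi h_{j-1},\dots,\Pi h_\ell$. The numbers $\mu_j(\mathcal K_j)$ are functions of $\mathcal D$, and we may assume they are positive.

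Let $[a,b]$ be one of the three blocks with its first and last layers removed. For $a<j\le b$, let $k_j(X,W)$ be the integral of $\exp\sum_{a<l\le j}F_l$ over the intermediate layers, restricted to their sets $\mathcal K_l$. The end values are $X\in\mathcal K_a$ and $W\in\mathcal K_j$. Fix $X,X'\in\mathcal K_a$, and put

$$\phi_j=\log k_j(X,\cdot)-\log k_j(X',\cdot).$$

Lemma 4.3 gives $\operatorname{Lip}\phi_{a+1}\le n\|X-X'\|_F/8$.

We use two facts from [3]. Marginals of log-concave functions are log-concave. Also, a probability density whose negative logarithm is $\sigma$-strongly convex on a convex support satisfies $|\operatorname{Cov}(\phi,\psi)|\le\operatorname{Lip}\phi\operatorname{Lip}\psi/\sigma$.

By the first fact and Lemma 4.3, $k_j(X,W)e^{-n\|W\|_F^2/16}$ is log-concave in $W$. For $\theta\in[0,1]$, the probability measure proportional to

$$k_j(X,\cdot)^\theta\,k_j(X',\cdot)^{1-\theta}\,e^{F_{j+1}(\cdot,W)}\,\mathbf 1_{\mathcal K_j}\,d\mu_j$$

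therefore satisfies the second fact with $\sigma=3n/4$. The gradient $\nabla\phi_{j+1}(W)$ is the difference between the means of $\nabla_WF_{j+1}$ at $\theta=1$ and at $\theta=0$. Differentiation in $\theta$ gives a covariance with $\phi_j$, so

$$\operatorname{Lip}\phi_{j+1}\le\tfrac16\operatorname{Lip}\phi_j .$$

The sets $\mathcal K_j$ have diameter at most $4\sqrt R$, and $b-a\ge\ln^2T$. Thus $\phi_b$ has oscillation at most 1. It follows that $k_b(X,W)$ is within a factor $e$ of a function of $X$ times a function of $W$. Consequently,

$$Y[j,j']=e^{O(1)}\,Y[j,b]\,Y[a,j']/Y[a,b]\qquad(j\le a,\ j'\ge b).$$

Applying this to the three intervals $[a_l,b_l]$ gives

$$Y[0,\ell]=e^{O(1)}\frac{Y[0,b_1]\,Y[a_1,b_2]\,Y[a_2,b_3]\,Y[a_3,\ell]}{Y[a_1,b_1]\,Y[a_2,b_2]\,Y[a_3,b_3]} .$$

By the first paragraph, every integral on the right is a function of $\mathcal D$. ●

Now let a deterministic grid method choose the queries. Let $\mathcal F_k$ be generated by the interface vectors and the first $k$ answers. Write $\mathcal I$ for mutual information.

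**Lemma 4.5.** Uniformly over stages, the average of $\mathcal I(\pi_r(c);\mathcal F_T)$ over $r$ and $c$ is $o(1)$.

*Proof:* First fix $\mathbf q$ and a bundle satisfying (R1). Put $A=[h_{\rm I},h_{\rm III}]$, which is determined by $\mathcal D$ and $\Pi$. The matrices $G_1=A^\top h_{\rm II}/R$ and $G_2=h_{\rm II}^\top h_{\rm II}/R$ are part of $\mathcal D$. Put $G(\Pi)=A^\top A/R$.

Under the reference law, the distribution of $(h_{\rm I},\Pi h_{\rm III})$ does not depend on $\Pi$. The conditional distribution of $O$ depends only on the Gram matrices in $\mathcal D$. Given $A$, the matrix $G_1$ is normal and $G_2-G_1^\top G^{-1}G_1$ is an independent Wishart matrix. Multiplying their densities, we find that the reference probability of $\Pi$ given $\mathcal D$ is proportional to

$$\psi(\Pi)=\det G(\Pi)^{-Q/6}\,\det\big(G_2-G_1^\top G(\Pi)^{-1}G_1\big)^{(R-Q-1)/2}.$$

Here $\psi=0$ when the last matrix is not positive definite. By Lemma 4.4, under the true law and on the event (R2),

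$$P\big(\Pi=\Pi_0,\ \text{(R3)}\mid\mathcal D\big)\le O(1)\,\psi(\Pi_0)\Big/\sum_{\Pi'}\psi(\Pi'). \tag{4.8}$$

Condition (R4) is determined by $\mathcal D$ and $\Pi$. Suppose it holds for $\Pi_0$. Only the off-diagonal block of $G(\Pi')$ depends on $\Pi'$. For a uniform signed permutation, its expected squared Frobenius norm is

$$\|h_{\rm I}\|_F^2\|h_{\rm III}\|_F^2/R^3=O(Q^2/R).$$

Hence $\|G(\Pi')-I\|\le1/2$ for at least half of all $\Pi'$, including $\Pi_0$. Since $\|G_1\|_F\le\gamma$ and $\|G_2-I\|\le\gamma$, the function $\log\psi$ varies on this set by $O(Q^2+\gamma^2R)=O(\gamma^2R)$. With $L=2^RR!$, Eq. (4.8) gives

$$P(\Pi=\Pi_0,\ \text{the bundle is regular}\mid\mathcal D)\le e^{O(\gamma^2R)}/L. \tag{4.9}$$

The event that the method asks $\mathbf q$ is determined by the answers to $\mathbf q$, and hence by $\mathcal D$. On this event, so is the function $\chi(\Pi_0)=L\,P(\Pi=\Pi_0\mid\mathcal F_T)$, whose values sum to $L$. Summing Eq. (4.9) over the finitely many disjoint events of this kind, we obtain

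$$E\big[\chi(\Pi)\mathbf 1_{\rm regular}\big]\le e^{O(\gamma^2R)} .$$

Jensen's inequality gives

$$\mathcal I(\Pi;\mathcal F_T)=E\log\chi(\Pi)\le O(\gamma^2R)+P(\text{not regular})\log L .$$

By Lemma 4.2, the average of the right side over bundles is $O(\ell\gamma R\log R)=o(R)$.

Finally, the values of $\pi_r$ on a set $J$ of $\delta R$ columns have entropy at least $|J|\log(R-|J|)$. Subadditivity of conditional entropy gives

$$\sum_{c\in J}\mathcal I(\pi_r(c);\mathcal F_T)\le\mathcal I(\Pi_r;\mathcal F_T)-|J|\log(1-\delta).$$

Average over $J$ and $r$, and let $\delta$ tend slowly to zero. ●

The remaining step is a pointer chasing argument (compare Nisan & Wigderson [18]).

*Proof of Theorem 2.1:* Group the stages into $2T$ consecutive pairs. Pair $s$ defines a bijection $\sigma_s$ of the $R^2$ labels, and each $\sigma_s(e)$ is uniformly distributed. Given $\mathcal F_k$, the hidden data of different stages are independent, because the queries are then fixed and each stage answers separately.

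We may therefore apply the chain rule for relative entropy to the two stages of a pair. Since the first is a bijection, Lemma 4.5 shows that the average over $e$ of $\mathcal I_{s,e}=\mathcal I(\sigma_s(e);\mathcal F_T)$ is $o(1)$.

Call a value $e'$ *heavy* for the entry $(s,e)$ at time $k$ if

$$P(\sigma_s(e)=e'\mid\mathcal F_{k'})>2/R^2\quad\text{for some }k'\le k .$$

Call the entry *exposed* from the first time that either its true value is heavy, or its heavy values have conditional probability at least $1/2$.

Stopping at the first crossing shows that the true value is at least twice as likely to become heavy as an independent uniform value. Pinsker's inequality then bounds the former probability by $\sqrt{2\mathcal I_{s,e}}$. The second cause of exposure has at most twice this probability. Thus the expected fraction of entries of a pair that are ever exposed is $o(1)$.

Let $e_s$ be the label with which the true path enters pair $s$. Call the pair *closed* while $(s,e_s)$ is unexposed. We claim that

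$$P\big(e_s=e,\ \text{some pair before }s\text{ is closed at time }k\mid\mathcal F_k\big)\le4/R^2. \tag{4.10}$$

Indeed, condition on the bijections preceding a pair $s'$. If $s'$ can still be closed, it is closed with probability at least $1/2$, and each value leaving it closed has probability at most $2/R^2$. Given that $s'$ is the first closed pair, each output label therefore has probability at most $4/R^2$. Subsequent independent bijections preserve this bound. Summing over $s'$ proves Eq. (4.10).

Each evaluation exposes the first closed pair at most once. Call every other exposure on the true path *early*. Given $\mathcal F_{k-1}$, the set of entries of pair $s$ newly exposed at time $k$ depends only on the hidden data of that pair. It is thus independent of the earlier pairs. By Eq. (4.10), summed over $k$ and $s$, the expected number of early exposures is $o(T)$.

Exposing all $2T$ pairs requires at least $T$ early exposures. So some pair remains closed at time $T$ with probability $1-o(1)$. By Lemma 3.1, an output satisfying Eq. (3.3) places the final label in an $\mathcal F_T$-measurable list of size $O(KD)$. By Eq. (4.10) with $s=2T+1$, this has probability $o(1)+O(KD/R^2)=o(1)$. Lemmas 3.1 and 3.2 complete the proof. ●

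## 5. Global Convergence of a Randomized Method

The notation of Sections 3 and 4 is no longer needed. One evaluation with $\lambda=0$ gives $\nabla^2f$. After it, any linear combination of the Hessians costs one evaluation.

The main operation improves the centrality of a strictly feasible point. Let $\varphi_1,\dots,\varphi_p$ be convex quadratics with Hessians $2H_i$, bounded in absolute value by $\Phi$ on a known compact convex set $Y$. Put $a=256$, and suppose that $z\in Y$ and

$$\varphi_i(z)\le-1\ \text{ for all }i,\qquad\sum_i\varphi_i\ge-ap\ \text{ on }Y. \tag{5.1}$$

Let $Y'$ be the part of $Y$ where all the linearizations at $z$ are nonpositive. Write

$$H(\lambda)=\sum_i\lambda_iH_i,\qquad E(\lambda)=\min_{Y'}\sum_i\lambda_i\varphi_i,\qquad V(y)=\max\{0,\max_i\varphi_i(y)\}.$$

Choose

$$K=\lceil p^{1/4}\rceil,\quad b=\lceil\log_{3/2}(14ap)\rceil,\quad N=\big\lceil2b+(28ab^2p/K)^{1/3}\big\rceil,\quad\sigma=\frac1{6N}.$$

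For $u\in[0,1]^p$ and $v\ge0$ with $\sum v_i\le1$, put $\rho_i=\lambda_i(1+u_i)+Kv_i$. Our merit function is

$$M_\lambda(y)=\max_{u,v}\Big\{\sum_i\rho_i\varphi_i(y)+a\sum_iu_i-\frac\sigma{2p}\|(u,v)\|^2\Big\}. \tag{5.2}$$

It lies between $M^0_\lambda-\sigma$ and $M^0_\lambda$, where

$$M_\lambda^0=\sum_i\lambda_i\varphi_i+\sum_i(\lambda_i\varphi_i+a)_++KV .$$

As in [19], it is a differentiable augmented Lagrangian whose penalty is close to one of absolute value type.

To minimize it we apply the count-min sketch of Cormode & Muthukrishnan [8] to the Hessians. A *sketch* consists of $I$ independent uniformly random assignments of the indices to $K$ classes, together with the sum of the $H_i$ over each class. Let $\hat q_i(d)$ be the least value of $d^\top(\sum_{i'\in G}H_{i'})d$ over the $I$ classes $G$ containing $i$. Then $\hat q_i(d)\ge d^\top H_id$ for all $d$. For a fixed $d$, Markov's inequality gives, except with probability $p2^{-I}$,

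$$\hat q_i(d)\le d^\top H_id+\frac2K\,d^\top H(\mathbf 1)d\quad\text{for all }i. \tag{5.3}$$

We compute $I$ independent sketches once, using $I^2K$ evaluations. An *inner run* for $\lambda$ starts at $y=z$ and takes $I$ steps, using a different sketch at each step. A step evaluates the functions and gradients at $y$, together with $H(\lambda)$. It forms a model $\hat M(d)$ by replacing $\sum\rho_i\varphi_i$ in Eq. (5.2) with

$$\sum_i\rho_i\big[\varphi_i(y)+\nabla\varphi_i(y)^\top d\big]+2d^\top H(\lambda)d+K\sum_iv_i\hat q_i(d).$$

It then moves to a point $y+d\in Y'$ that minimizes this model.

**Lemma 5.1.** Let $\lambda\ge\mathbf 1$ be independent of the sketches, with $E(\lambda)\ge-14ap$. Except with probability $Ip2^{-I}$, the inner run minimizes $M_\lambda$ on $Y'$ to within $15ap(3/4)^I$.

*Proof:* We always have $M_\lambda(y+d)\le\hat M(d)$. Fix a minimizer $y^*$. The vector $d^*=y^*-y$ is independent of the current sketch. If Eq. (5.3) holds for $d^*$, the second-order terms of the model at $d^*$ are at most $4d^{*\top}H(\rho)d^*$, for every $(u,v)$. Therefore

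$$\hat M(d^*/4)\le\tfrac34M_\lambda(y)+\tfrac14M_\lambda(y^*).$$

Initially $M_\lambda(z)\le ap$ and $M_\lambda(y^*)\ge E(\lambda)$, so the result follows. ●

The next lemma adapts the energy increase argument of width reduction [6, 9]. To reuse the sketches, we perturb the multipliers so that they carry almost no information about the sketches; compare [12].

**Lemma 5.2.** Assume Eq. (5.1), and let $\delta\in(0,1/2)$. With $O(p^{1/4}\log^2(p\Phi/\delta))$ evaluations, and with probability at least $1-\delta$, one can find $z'\in Y'$ and $\lambda\in[1,14ap]^p$ such that

$$\lambda_i\varphi_i(z')\le-a/8\ \text{ for all }i,\qquad E(\lambda)\ge-14ap .$$

*Proof:* Define first an ideal sequence, starting from $\lambda^0=\mathbf 1$. Let $(u^k,v^k)$ be the dual part of a saddle point of Eq. (5.2) over $Y'$ for $\lambda^k$. It is unique by strong concavity. Let $\rho^k$ be the corresponding vector, and put $\lambda^{k+1}=\rho^k+\xi^k$, with $\xi^k$ uniform on $[0,\sigma/(p\Phi)]^p$. Take $2N$ steps.

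Let $y^k$ be any point minimizing $M_{\lambda^k}$ on $Y'$ to within $\sigma$. The saddle point property gives

$$E(\rho^k)+a\sum_iu_i^k\ge M^0_{\lambda^k}(y^k)-2\sigma. \tag{5.4}$$

It follows that

$$E(\lambda^{k+1})\ge E(\lambda^k)+KV(y^k)-a\sum_iu^k_i-3\sigma .$$

Now $\sum_{j<k}u_i^j\le\log_2\lambda_i^k$, and $E(\lambda^k)\le-\sum_i\lambda_i^k$ by Eq. (5.1). Put $s=\sum_i\lambda_i^k/(ap)$. Summing the last display and using concavity of the logarithm, we obtain, for $k\le2N$,

$$aps\le-E(\lambda^k)+K\sum_{j<k}V(y^j)\le ap(10+\log_2s).$$

Hence $s\le14$, and

$$\sum_i\lambda_i^k\le14ap,\qquad E(\lambda^k)\ge-14ap,\qquad\sum_{j<k}V(y^j)\le14ap/K. \tag{5.5}$$

Substituting $E(\rho^k)\le\sum_i\rho_i^k\varphi_i(y^k)$ into Eq. (5.4) also gives

$$(1-u_i^k)\big(\lambda_i^k\varphi_i(y^k)+a\big)_+\le2\sigma .$$

Call step $k$ *bad* for $i$ if $u_i^k>1/2$. Such a step multiplies $\lambda_i$ by at least $3/2$, so there are at most $b$ of them. At every other step, $\varphi_i(y^k)\le-a/(2\lambda_i^{2N})$.

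Keep the $N$ steps with the smallest violations. They have $V(y^k)\le14ap/(KN)$. Set

$$z'=z+\frac1{2N}\sum_{k\ \rm kept}(y^k-z),\qquad\theta=b/N\le\tfrac12 .$$

By Eq. (2.2) and the definition of $Y'$, each kept step satisfies

$$\varphi_i\big(z+\theta(y^k-z)\big)\le-\tfrac12+\theta^2V(y^k)\le0 .$$

For a given $i$, write $z'$ as a convex combination as follows. Each kept bad step contributes this shortened point with weight $1/(2b)$. Each other kept step contributes $y^k$ with weight $1/(2N)$. The remaining weight goes to $z$. The steps that are not bad have total weight at least $1/4$, so $\lambda_i^{2N}\varphi_i(z')\le-a/8$.

The actual method obtains $y^k$ by an inner run. In place of $(u^k,v^k)$ it uses the maximizer in Eq. (5.2) at $y^k$. If the error of the run is $\epsilon'$, strong concavity bounds the distance between these two dual points by $\sqrt{2p\epsilon'/\sigma}$.

Take $I$ to be a sufficiently large multiple of $\log(p\Phi/\delta)$. The ideal sequence is independent of the sketches. By Lemma 5.1 and Eq. (5.5), all inner runs along it succeed with probability at least $1-\delta/2$. After a successful run, the actual and ideal next multipliers are uniform on two translates of one box, at total variation distance at most $\delta/(4N)$.

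Conditioning on the sketches, we may therefore couple the two sequences step by step. With probability at least $1-\delta$, they coincide and all runs succeed. The number of evaluations is $O(I^2K+NI)$. ●

We finish with the method of centers, repeating the objective constraint as in Renegar [20].

*Proof of Theorem 2.2:* Put $g_0=0$, $F_i=f+3g_i/\varepsilon$, $F=\max_{0\le i\le m}F_i$ and $B=1+3/\varepsilon$. Let $x^*$ minimize $F$ on the ball, with value $F^*\le f^*$. Any point of the ball with $F(x)\le F^*+\varepsilon$ is an $\varepsilon$-solution.

For a level $l$, consider $p=2(m+1)$ functions $\psi_i$ of $(x,t)$. They are the $m+1$ functions $F_i(x)-t$, and $m+1$ copies of $t-l$. We maintain a compact convex set $Y$ containing $(x^*,F^*)$, a point $z=(x,t)\in Y$ and weights $r_i>0$ with

$$r_i\psi_i(z)\le-1,\qquad\sum_ir_i\psi_i\ge-128p\ \text{ on }Y. \tag{5.6}$$

Initially, take $Y$ to be the ball times $[-B,3B]$, with $z=(0,2B)$, $l=3B$ and $r_i=1/B$.

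Eq. (5.6) implies $F(x)<t<l$. Each copy of $t-l$ has weight at least $1/(l-t)$. Evaluating the sum at $(x^*,F^*)$ therefore gives $l-F^*\le256(l-t)$.

Replace $l$ by $(l+t)/2$. This multiplies $l-F^*$ by at most $1-1/512$. The new functions $\varphi_i=2r_i\psi_i$ satisfy Eq. (5.1), and $(x^*,F^*)$ belongs to $Y'$. Lemma 5.2 restores Eq. (5.6), with $Y'$, $z'$ and the weights $16\lambda_ir_i/a$.

After $O(\log(1/\varepsilon))$ phases, $l-F^*\le\varepsilon$. The weights grow by a factor $O(p)$ per phase, so $\log\Phi=O(\log^2(m/\varepsilon))$ throughout. Take $\delta$ to be one tenth of the reciprocal of the number of phases, and the theorem follows. ●

## 6. Conclusion

The purpose of this work was to find how much of the cost of constraint curvature is unavoidable. Sections 3 and 4 show that no merit function, correction step or randomization reduces the worst case below $m^{1/4-o(1)}$ evaluations at accuracy $1/m$. This holds even for convex quadratic data and exact Hessians of the Lagrangian. The bound is global, and is consistent with superlinear convergence near a solution.

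Section 5 shows that the exponent is attained in every dimension. The subproblems of that method need not be convex, and no claim is made about its arithmetic cost. It remains open whether the factor $m^{o(1)}$ in the lower bound can be replaced by a power of $\log m$.
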